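\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\hG{\widehat{G}}
\def\hB{\widehat{B}}
\def\hP{\widehat{\Pi}}
\def\ff{\mathbf{f}}

\begin{document}
\title{Feature learning by kernel interpolation of noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}
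\maketitle

\begin{abstract}
Recursive feature machines learn features from the average gradient outer product (AGOP) of a Laplace kernel predictor that is fitted with little or no ridge. We determine how much ridge the AGOP needs when the labels are noisy and the dimension $d\ge3$ is fixed. Without a ridge, the AGOP diverges. Nevertheless, for symmetric designs, its leading eigenvectors recover the relevant subspace if and only if $d\ge5$, and their error is then of exact order $n^{2/d-1/2}$. The matrix itself is consistent if and only if the ridge grows faster than $n^{1/(d+2)}$. Below this level, again for symmetric designs, the normalized metric learned in any fixed number of iterations tends to the identity, whatever the target.
\end{abstract}

\section{Introduction}

Experiments suggest that the features learned by a neural network are described by the average gradient outer product (AGOP) of the function that it computes. \citet{rbpb} made this observation and built on it the recursive feature machine (RFM), which alternates between fitting a Laplace kernel predictor and reweighting the inputs by its AGOP. The predictor is typically fitted with a small ridge or with none. For noisy labels in fixed dimension, this is hard to justify. The interpolant is inconsistent in $L^2$ \citep{rakhlin,buchholz}, and its error diverges in Sobolev norms of positive order \citep{yang}. Its gradient is therefore dominated by noise, and it is unclear whether the AGOP retains any information about the target.

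This paper answers the question for every size of the ridge. We observe $n$ independent pairs $(x_i,y_i)$ with $x_i\in\bR^d$ and $y_i=f^*(x_i)+\xi_i$. Let $k(x)=e^{-|x|}$ and $K=(k(x_i-x_j))_{i,j=1}^n$. For a ridge $\kappa=\kappa_n\ge0$, the predictor and its AGOP are
\begin{equation}\label{agop}
\widehat f(x)=\sum_{j=1}^n\big((K+\kappa)^{-1}y\big)_j\,k(x-x_j),\qquad
\hG=\frac1n\sum_{i=1}^n\nabla\widehat f(x_i)\nabla\widehat f(x_i)^\top .
\end{equation}
We use the symmetric derivative $\nabla k(0)=0$ at the cusp. The case $\kappa=0$ is interpolation. The population counterpart of $\hG$ is $G=\bE[\nabla f^*(x_1)\nabla f^*(x_1)^\top]$, whose range is the subspace of relevant directions.

We find two different thresholds. The matrix $\hG$ converges to $G$ if and only if $\kappa/n^{1/(d+2)}\to\infty$. If the design is symmetric, for instance uniform on a cube or a ball, the leading eigenvectors need much less. They are consistent if and only if
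\[
d\ge5,\qquad\text{or}\quad d=4\ \text{ and }\ n^{1/4}\kappa\to\infty,\qquad\text{or}\quad d=3\ \text{ and }\ n^{1/7}\kappa\to\infty .
\]
So, from dimension five on, overfitting is benign for subspace recovery although it is harmful for prediction. The error under interpolation has exact order $n^{2/d-1/2}$, and a simple correction gives the same upper bound without symmetry. The RFM does not benefit from this information in a bounded number of steps: for symmetric designs and $\kappa=o(n^{1/(d+2)})$, each of its normalized iterates tends to the identity.

Gradient outer products have a long history in dimension reduction \citep{samarov,hristache,xia,fukumizu,trivedi,yuan}. In those works the gradient estimator is smoothed for the purpose, and some of them reach the parametric rate. They do not cover an interpolating predictor. The theory of the RFM includes linear models \citep{rbd}, recently with noisy labels \citep{cheng}, and kernel machines in growing dimension \citep{zhu}. We know of no earlier result that decides whether the AGOP of a noisy interpolant finds the relevant subspace in fixed dimension. The mechanism behind our positive result has classical relatives. A quadratic functional of an undersmoothed estimator fluctuates much less than its mean \citep{hall}. Averages of inconsistent local estimates can also be consistent, as in sliced inverse regression with two points per slice \citep{hsing} and in small bandwidth asymptotics \citep{cattaneo}. Those estimators have explicit local weights. Ours involve the inverse of a random and badly conditioned kernel matrix, and controlling this inverse is the main work.

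Section \ref{sec:prelim} fixes the model and the notation. Section \ref{sec:main} states five lemmas and derives the theorems from them. The lemmas are proved in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

The following conditions are in force throughout. Any fixed bandwidth in $k$ can be absorbed by rescaling the inputs.

\begin{assumption}[Model]\label{model}
The dimension $d\ge3$ is fixed, and $\Omega\subset\bR^d$ is compact and convex with nonempty interior. The inputs have a density $\nu$ that is continuous and positive on $\Omega$ and zero elsewhere. The noise variables are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs. The target belongs to $C^{d+2}(\bR^d)$. The ridge is deterministic, with $\kappa\ge0$ and $\kappa/n\to0$.
\end{assumption}

Some results also need the next condition. It concerns only the design, so the relevant subspace may have any orientation.

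\begin{assumption}[Symmetry]\label{sym}
The density $\nu$ is invariant under a finite group $\mathcal G$ of orthogonal matrices that acts irreducibly on $\bR^d$.
\end{assumption}

The signed permutation matrices form such a group. A symmetric matrix that commutes with $\mathcal G$ is a multiple of the identity, because its eigenspaces are invariant.

The Fourier transform of $k$ is a positive multiple of $(1+|\omega|^2)^{-(d+1)/2}$. Hence its reproducing kernel Hilbert space $\cH$ is the Sobolev space $H^{(d+1)/2}(\bR^d)$, and $K$ is almost surely invertible. Put $R=(K+\kappa)^{-1}$. For $F\in\cH$, write $F(X)=(F(x_i))_{i=1}^n$. Since $F(X)^\top K^{-1}F(X)$ is the squared norm of the minimum-norm interpolant of $F$,
\begin{equation}\label{minnorm}
|R^{1/2}F(X)|\le\|F\|_\cH .
\end{equation}
After multiplication by a cutoff that equals one near $\Omega$, we may assume $f^*\in\cH$. We write $\ff=f^*(X)$.

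For $1\le a\le d$, let $D^a=(\partial_ak(x_i-x_j))_{i,j=1}^n$ and $W^a=D^aR$, so that $\hG_{ab}=n^{-1}\langle W^ay,W^by\rangle$. Define $d\times d$ matrices $N$ and $\hB$ by
\[
N_{ab}=\frac1n\langle W^a\xi,W^b\xi\rangle,\qquad \hB_{ab}=\frac1n\tr(W^{a\top}W^b).
\]
Thus $N$ is the AGOP of pure noise, and $\bE[N|X]=\sigma^2\hB$. Replacing every $x_i$ by $gx_i$, with $g$ orthogonal, replaces $N$ by $gNg^\top$ and $\hB$ by $g\hB g^\top$. Under Assumption \ref{sym}, the laws of $N$ and $\hB$ are therefore invariant under conjugation by $\mathcal G$.

The results are expressed through an effective bandwidth $h\to0$ and two scales:
\begin{equation}\label{scales}
h=\max\big\{(\kappa/n)^{1/(d+1)},\,n^{-1/d}\big\},\qquad
b_n=\frac1{nh^{d+2}},\qquad a_n=\frac1{nh^{2+d/2}}=b_nh^{d/2}.
\end{equation}
We always have $nh^d\ge1$ and $\kappa\le nh^{d+1}$. We call the ridge \emph{large} if $\kappa\ge n^{-1/d}$, in which case $\kappa=nh^{d+1}$. Otherwise we call it \emph{small}, and then $nh^d=1$. By passing to subsequences, the proofs may assume that the same case occurs for all $n$.

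The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or $\kappa$. We write $Z_n\asymp_Pz_n$ if $Z_n/z_n$ and $z_n/Z_n$ are both bounded in probability. ``With high probability'' means with probability tending to one. For a matrix $Z$, $\|Z\|$ is the operator norm and $\|Z\|_s$ is the Schatten norm. For a random matrix, set
\[
[Z]_s=\big(h^d\,\bE\|Z\|_s^s\big)^{1/s},\qquad [Z]_\infty=\operatorname{ess\,sup}\|Z\| .
\]
These norms satisfy H\"older's inequality for matrix products and are log-convex in $1/s$. They do not increase when $Z$ is replaced by its diagonal part $\diag Z$. If $|Z_{jl}|\le A_{jl}$ for all $j,l$, then $\|Z\|\le\|A\|$, and $\|Z\|_p\le\|A\|_p$ for even integers $p$.

\section{Main results}\label{sec:main}

The first step is to compare $W^a$ with a finite difference operator at scale $h$. Let $\phi(t)=(1+|t|)^{-(d+1)}$ and $\phi_{jl}=\phi((x_j-x_l)/h)$.

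\begin{lemma}\label{decomp}
There are numbers $\tau_j\ge1$ and matrices $L^a,E^a$, depending only on the inputs, such that
\[
W^a=L^a+E^aR
\]
and, with $A_{jl}=\tau_j^{d+1}\phi_{jl}/(nh^d)$,
\begin{equation}\label{entries}
|L^a_{jl}|\lesssim h^{-1}A_{jl},\qquad |E^a_{jl}|\lesssim nh^dA_{jl},\qquad
|(L^a\ff)_j-\partial_af^*(x_j)|\lesssim(\tau_jh)^{d+1}.
\end{equation}
Each moment of $\tau_j$ and of $(nh^d)^{-1}\sum_l\phi_{jl}$ is bounded uniformly in $n$ and $j$. For $2\le p<\infty$,
\[
[A]_p\lesssim1,\qquad [L^a]_p\lesssim h^{-1},\qquad [E^a]_p\lesssim nh^d .
\]
\end{lemma}

In this representation, the ill-conditioning is confined to the factor $R$, whose spectrum is controlled by nearest neighbour distances. We will not need any decay estimate for the entries of $R$. A first consequence is that the signal and the noise contribute additively.

\begin{lemma}\label{signal}
We have $\hG=G+N+o_P(1+a_n)$. If the ridge is small, then $\hG=G+N+o_P(a_n)$.
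\end{lemma}

The next two lemmas show that $b_n$ is the size of $N$ and that $a_n$ governs its fluctuations. Call $s\in[2,4]$ \emph{admissible} if the ridge is large or $s<d$. The exponents $2$ and $5/2$ are always admissible.

\begin{lemma}\label{upper}
We have $\bE\|\hB\|\lesssim b_n$. For every admissible $s$,
\[
\|N-\sigma^2\hB\|+\|\hB-\bE\hB\|=O_P\big(n^{-1}h^{-2-2d/s}\big).
\]
The right side is $O_P(a_n)$ for $s=4$ and $O_P(b_nh^{d/5})$ for $s=5/2$.
\end{lemma}

\begin{lemma}\label{lower}
We have $b_n/\lambda_{\min}(\hB)=O_P(1)$. For fixed orthonormal vectors $u,w\in\bR^d$, we have $a_n/|u^\top Nw|=O_P(1)$.
\end{lemma}

Under Assumption \ref{sym}, the matrix $\bE\hB$ commutes with $\mathcal G$. The last two lemmas then give
\begin{equation}\label{isotropic}
\sigma^2\,\bE\hB=\beta_nI\qquad\text{with}\quad\beta_n\asymp b_n .
\end{equation}
A multiple of the identity does not affect eigenvectors. This is why the following theorem has two thresholds. If $G$ has rank $m$, we denote by $\Pi$ the orthogonal projection onto its range, and by $\hP$ the projection onto the span of $m$ leading eigenvectors of $\hG$.

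\begin{theorem}\label{main}
Let Assumption \ref{model} hold.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item $\hG\to G$ in probability if and only if $\kappa/n^{1/(d+2)}\to\infty$. If $\kappa/n^{1/(d+2)}\to0$, then every eigenvalue of $\hG$ is $\asymp_Pb_n$, and $b_n\to\infty$.
\end{enumerate}
Suppose in addition that Assumption \ref{sym} holds and $1\le m<d$.
\begin{enumerate}[label=\textnormal{(\arabic*)},start=2]
\item $\hP\to\Pi$ in probability if and only if $d\ge5$ or $n^{(d-2)/(d+4)}\kappa\to\infty$.
\item If $d\ge5$ and $0\le\kappa<n^{-1/d}$, then $\|\hP-\Pi\|\asymp_Pn^{2/d-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Lemmas \ref{signal} and \ref{upper} give $\hG-G=\sigma^2\hB+o_P(1+b_n)$. By Lemmas \ref{upper} and \ref{lower}, every eigenvalue of $\hB$ is $\asymp_Pb_n$. Both claims follow, because
\[
b_n=\min\big\{(n/\kappa^{d+2})^{1/(d+1)},\,n^{2/d}\big\}.
\]

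(2) By (\ref{scales}), the stated condition is equivalent to $a_n\to0$. Suppose that it holds. If $d\le4$, the ridge is eventually large, so $s=4$ is admissible in every dimension. Lemmas \ref{signal} and \ref{upper} and equation (\ref{isotropic}) give
\begin{equation}\label{shifted}
\hG-\beta_nI=G+o_P(1).
\end{equation}
Proposition \ref{tools}(4) now shows that $\hP\to\Pi$.

For the converse, write $S^\circ=S-d^{-1}(\tr S)I$ for the traceless part of $S$. Fix unit vectors $u$ in the range of $G$ and $w$ in its kernel. Since $\hP$ commutes with $\hG^\circ$,
\begin{equation}\label{commutator}
|u^\top\hG w|=|u^\top(\Pi\hG^\circ-\hG^\circ\Pi)w|\le2\|\hG^\circ\|\,\|\hP-\Pi\| .
\end{equation}
Suppose that $\hP\to\Pi$ in probability, and that $a_n\gtrsim1$ along a subsequence. We work along this subsequence and first show that $\|\hG^\circ\|=O_P(a_n)$.

The sum of the $j$ largest eigenvalues of $\hG^\circ$ is concave in $j$ and vanishes at $j=0$ and $j=d$. It equals $\|\hG^\circ\|$ at $j=1$ or at $j=d-1$. Hence $\tr(\hG^\circ\hP)\ge\|\hG^\circ\|/d$, and so $\tr(\hG^\circ\Pi)\ge\|\hG^\circ\|/(2d)$ with high probability. By Lemma \ref{signal}, there is a constant $C$ such that, with high probability,
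\[
\tr(N^\circ\Pi)\ge\frac1{2d}\|N^\circ\|-Ca_n .
\]
The law of $N$ is invariant and $\mathcal G$ is finite. So, with high probability, the same inequality holds with $g\Pi g^\top$ in place of $\Pi$ for all $g\in\mathcal G$. The average of these projections is a multiple of $I$, and $N^\circ$ is traceless. Averaging the inequalities thus gives $\|N^\circ\|\le2dCa_n$, and $\|\hG^\circ\|=O_P(a_n)$ follows.

Now (\ref{commutator}) gives $u^\top\hG w=o_P(a_n)$. As $Gw=0$, Lemma \ref{signal} gives $u^\top Nw=o_P(a_n)$. This contradicts Lemma \ref{lower}.

(3) Here $a_n=n^{2/d-1/2}$. By the second part of Lemma \ref{signal}, the error in (\ref{shifted}) is $O_P(a_n)$, which proves the upper bound. We also have $\|\hG^\circ\|=O_P(1)$ and $u^\top\hG w=u^\top Nw+o_P(a_n)$. The lower bound follows from (\ref{commutator}) and Lemma \ref{lower}.
\end{proof}

The equivalences hold for each target separately, so the failures are not worst-case constructions. For the positive result, symmetry can be replaced by a correction. The matrix $\hB$ is computable from the inputs, and the noise level need not be known.

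\begin{corollary}\label{general}
Let Assumption \ref{model} hold and let $G$ be singular. Define
\[
\widehat\sigma^2=\min_{|u|=1}\frac{u^\top\hG u}{u^\top\hB u},\qquad \widetilde G=\hG-\widehat\sigma^2\hB .
\]
If $d\ge5$ or $n^{(d-2)/(d+4)}\kappa\to\infty$, then $\widetilde G\to G$ in probability. If $d\ge5$ and $0\le\kappa<n^{-1/d}$, then $\|\widetilde G-G\|=O_P(n^{2/d-1/2})$.
\end{corollary}

\begin{proof}
Let $Z=\hG-G-\sigma^2\hB$. Since $G$ is positive semi-definite and singular, $|\widehat\sigma^2-\sigma^2|\le\|Z\|/\lambda_{\min}(\hB)$. Therefore
\[
\|\widetilde G-G\|\le\|Z\|\big(1+\|\hB\|/\lambda_{\min}(\hB)\big).
\]
The second factor is $O_P(1)$ by Lemmas \ref{upper} and \ref{lower}. Lemmas \ref{signal} and \ref{upper}, with $s=4$, bound $\|Z\|$.
\end{proof}

We turn to the iteration. For a positive definite matrix $M$, let $k_M(x)=\exp(-\sqrt{x^\top Mx})$. Define $K_M$, $R_M$, $D^a_M$, $W^a_M$ and $\hG(M)$ as before, with $k_M$ in place of $k$. The RFM with trace normalization is
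\[
M_0=I,\qquad M_{t+1}=\frac{d\,\hG(M_t)}{\tr\hG(M_t)} .
\]
The normalization keeps the overall bandwidth fixed. Every step uses the same sample, so we need estimates that are uniform over $\cM=\{M=M^\top:\|M-I\|\le1/2\}$.

\begin{lemma}\label{metric}
Fix $\epsilon>0$. Let $\Lambda_n=1$ if the ridge is large, and $\Lambda_n=n^\epsilon$ if it is small. Then
\[
\sup_{M\in\cM}|W_M^a\ff|=O_P(\sqrt n),\qquad
\sup_{M\in\cM\setminus\{I\}}\frac{|(W_M^a-W^a)\xi|}{\|M-I\|^{1/2}}=O_P\big(\Lambda_n\sqrt{nb_n}\big).
\]
\end{lemma}

\begin{theorem}\label{rfm}
Let Assumptions \ref{model} and \ref{sym} hold. If $\kappa/n^{1/(d+2)}\to0$, then $M_t\to I$ in probability for every fixed $t$. If $\kappa/n^{1/(d+2)}\to\infty$ and $G\ne0$, then $M_1\to dG/\tr G$ in probability.
\end{theorem}

\begin{proof}
The second claim follows from Theorem \ref{main}(1). For the first, we have $b_n\to\infty$. Put $\eta_t=\Lambda_n\|M_t-I\|^{1/2}+b_n^{-1/2}$, and suppose that $\eta_t=o_P(1)$. Then $M_t\in\cM$ with high probability, and Lemma \ref{metric} gives
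\[
|W^a_{M_t}y-W^a\xi|=O_P(1)\,\eta_t\sqrt{nb_n}.
\]
By Lemma \ref{upper} and (\ref{isotropic}), $N=\beta_nI+O_P(b_nh^{d/5})$. In particular, $|W^a\xi|=O_P(\sqrt{nb_n})$. It follows that $\|\hG(M_t)-\beta_nI\|=O_P(1)\,b_n(\eta_t+h^{d/5})$. Since $\beta_n\asymp b_n$, the next iterate is well defined with high probability, and
\[
\|M_{t+1}-I\|=O_P(1)\big(\Lambda_n\|M_t-I\|^{1/2}+b_n^{-1/2}+h^{d/5}\big).
\]
For a large ridge, $\Lambda_n=1$ and induction finishes the proof. For a small ridge, the last two terms are $n^{-1/d}$ and $n^{-1/5}$. Induction then gives $\|M_t-I\|=O_P(n^{-c_t})$ with $c_t>0$, if we choose $\epsilon<c_t/2$ at step $t$.
\end{proof}

Two common choices of the ridge show what the results say. In both examples, the design is uniform on $[-1,1]^d$ or on the unit ball. The target is smooth, nonconstant on $\Omega$, and depends on fewer than $d$ linear combinations of the inputs.

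\begin{example}[Interpolation]
Let $\kappa=0$. All eigenvalues of $\hG$ grow like $n^{2/d}$, and their ratios tend to one. For $d=3,4$, the leading eigenvectors are inconsistent. For $d\ge5$, they converge at the rate $n^{2/d-1/2}$, whose exponent approaches the parametric one as $d$ increases.
\end{example}

\begin{example}[Constant ridge]
Let $\kappa>0$ be fixed. Then $b_n\asymp n^{1/(d+1)}$ and $a_n\asymp n^{-(d-2)/(2d+2)}$. The leading eigenvectors are consistent for all $d\ge3$. Still, $\hG$ diverges and every iterate $M_t$ tends to $I$.
\end{example}

Theorem \ref{rfm} does not contradict the success of the RFM on high-dimensional data, since $b_n$ grows slowly for large $d$ and our constants depend on $d$. It leaves open what happens when the number of iterations grows with $n$. We have not treated $d=2$, and we do not know when the uncorrected eigenvectors are consistent for an asymmetric design.

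\section{Proofs of technical results}\label{sec:proofs}

Let $r_j=\min_{l\ne j}|x_j-x_l|$. By convexity, for $x\in\Omega$ and $\rho\lesssim1$, the set $\Omega\cap B(x,\rho)$ contains a ball of radius $c\rho$. Hence $\bP(r_j\le t)\lesssim nt^d$ and $\bP(r_j>t)\le e^{-cnt^d}$. Integration and a union bound give
\begin{equation}\label{nn}
\bE r_j^p\lesssim n^{-p/d}\quad(p>0),\qquad \bE r_j^{-s}\lesssim n^{s/d}\quad(0<s<d),\qquad \max_jr_j^{-1}=O_P(n^{2/d}).
\end{equation}
Proposition \ref{separation} shows that $R\preceq C\diag(1/(\kappa+r_j))$. By monotonicity of eigenvalues,
\begin{equation}\label{Rbound}
\bE\tr R^s\lesssim n^{1+s/d}\quad(0<s<d),\qquad \|R\|=O_P(b_n).
\end{equation}
For a large ridge, the last bound follows from $\|R\|\le1/\kappa=hb_n$.

\subsection{Proof of Lemma \ref{decomp}}

We use local polynomial reproduction \citep{wendland}, with a random radius at each point. Let $\mathbf m(t)$ be the vector of monomials of degree at most $d+1$. For an index $j$ and a radius $\rho\le1$, put
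\[
t_l=\frac{x_l-x_j}{\rho},\qquad S_{j,\rho}=\frac1{n\rho^d}\sum_{l:\,|t_l|\le1}\mathbf m(t_l)\mathbf m(t_l)^\top .
\]
Call $\rho$ good for $j$ if $S_{j,\rho}\succeq c_0I$ and the sum has at most $C_0n\rho^d$ terms. Given $x_j$, the expected contribution of the indices $l\ne j$ is bounded below by a constant multiple of $I$, because the rescaled domain contains a ball of fixed radius. For suitable $c_0,C_0$ and $h\le\rho\le1$, Proposition \ref{tools}(1) and the scalar Chernoff bound show that $\rho$ is good with probability at least $1-Ce^{-cn\rho^d}$.

Let $\rho_j$ be the smallest good radius of the form $2^ih\le1$, $i\ge0$. With $\rho=\rho_j$, define
\[
L^a_{jl}=\frac1{n\rho^{d+1}}\,\partial_a\mathbf m(0)^\top S_{j,\rho}^{-1}\mathbf m(t_l)\,1\{|t_l|\le1\}.
\]
If there is no good radius, set $\rho_j=1$ and let row $j$ of $L^a$ be zero. Put $\tau_j=\rho_j/h$. Since $nh^d\ge1$, we have $\bP(\tau_j>2^i)\le Ce^{-c2^{id}}$, which bounds the moments of $\tau_j$. Finally, set $E^a=D^a-L^a(K+\kappa)$, so that $W^a=L^a+E^aR$.

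For a row without a good radius, (\ref{entries}) holds because $\Omega$ is bounded and $|\nabla k|\le1$. For any other row,
\[
\sum_lL^a_{jl}\,\pi(x_l)=\partial_a\pi(x_j)\quad\text{for polynomials $\pi$ of degree at most $d+1$},\qquad \sum_l|L^a_{jl}|\lesssim\rho_j^{-1}.
\]
The first bound in (\ref{entries}) follows from the definition of $L^a$, and the third from Taylor's theorem. For the second, we use
\begin{equation}\label{kderiv}
|\partial^\gamma k(x)|\lesssim|x|^{1-|\gamma|},\qquad x\ne0,\quad|\gamma|\ge1 .
\end{equation}
If $|x_j-x_l|\ge2\rho_j$, expansion of $k(\cdot-x_l)$ about $x_j$ gives $|(D^a-L^aK)_{jl}|\lesssim(\rho_j/|x_j-x_l|)^{d+1}$. Otherwise this entry is $O(1)$, because $k$ is Lipschitz and the row of $L^a$ sums to zero. In both cases it is $O(\tau_j^{d+1}\phi_{jl})$. The same is true of $\kappa L^a_{jl}$, since $\kappa\le nh^{d+1}$.

For the remaining moments, consider a fixed tree with $e$ edges whose root has label $j$. Sum, over all labellings of the other vertices by $1,\dots,n$, the product of the factors $\phi_{ll'}$ along the edges. We claim that this sum has expectation $O((nh^d)^e)$. There are $O(n^v)$ labellings that use exactly $v\le e$ labels other than $j$. For each of them, keep a spanning tree of the image graph and bound the other factors by one. Integrating out the leaves in turn gives $O(h^{dv})$, as $\phi$ is integrable. The claim follows from $nh^d\ge1$.

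Applied to stars, the claim bounds the moments of $(nh^d)^{-1}\sum_l\phi_{jl}$. Let $\Phi=(\phi_{jl})$ and let $p$ be even. Dropping the last edge of each closed walk and applying the claim gives $\bE[((\Phi^p)_{jj})^2]\lesssim(nh^d)^{2(p-1)}$. Expand $\tr(AA^\top)^{p/2}$ over closed walks, and apply the inequality of arithmetic and geometric means to the factors $\tau$. This gives
\[
\|A\|_p^p\le(nh^d)^{-p}\sum_j\tau_j^{p(d+1)}(\Phi^p)_{jj}.
\]
By Cauchy--Schwarz, $\bE\|A\|_p^p\lesssim n/(nh^d)=h^{-d}$. Entrywise domination gives the bounds on $[L^a]_p$ and $[E^a]_p$ for even $p$. Log-convexity extends all three bounds to $2\le p<\infty$.

\subsection{Proof of Lemma \ref{signal}}

Taking $p$ large in Lemma \ref{decomp} gives $\|A\|=O_P(h^{-1/8})$. Let $g^a=(\partial_af^*(x_j))_{j=1}^n$ and $e^a=W^a\ff-g^a$. By (\ref{minnorm}), (\ref{entries}) and (\ref{Rbound}),
\begin{equation}\label{signalerror}
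|e^a|\le|L^a\ff-g^a|+\|E^a\|\,\|R\|^{1/2}\|f^*\|_\cH=O_P(\sqrt n\,\delta_n),\qquad \delta_n=h^{(d-2)/2-1/8}.
\end{equation}
Note that $\delta_n\le h^{3/8}$. Hence $n^{-1}\langle W^a\ff,W^b\ff\rangle=G_{ab}+O_P(n^{-1/2}+\delta_n)$. This error is $o_P(1)$. For a small ridge it is $o_P(a_n)$, because then $a_n=n^{-1/2}h^{-2}=h^{d/2-2}$.

Given $X$, the cross term $n^{-1}\langle W^a\ff,W^b\xi\rangle$ is centered, with standard deviation $\sigma n^{-1}|W^{b\top}(g^a+e^a)|$. For a large ridge, $\|W^b\|\lesssim\|A\|/h$. The standard deviation is then
\[
O_P(n^{-1/2}h^{-9/8})=O_P\big(\sqrt{a_n}\,h^{d/4-1/8}\big)=o_P(1+a_n).
\]

For a small ridge, $\|R\|=O_P(h^{-2})$ and $\|W^b\|=O_P(h^{-2-1/8})$. Thus $n^{-1}|W^{b\top}e^a|=O_P(a_nh^{1/4})$. By the moment bounds in Lemma \ref{decomp}, both $\max_j\tau_j$ and $\max_l\sum_j\phi_{jl}$ are $O_P(n^\epsilon)$ for every $\epsilon>0$. Since $g^a$ has bounded entries, $\max_l|(E^{b\top}g^a)_l|=O_P(h^{-1/8})$. Proposition \ref{separation} and (\ref{nn}) now give
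\[
|W^{b\top}g^a|\lesssim\|L^b\|\,|g^a|+\|R\|^{1/2}\Big(\sum_l\frac{(E^{b\top}g^a)_l^2}{r_l}\Big)^{1/2}=O_P\big(\sqrt n\,h^{-13/8}\big).
\]
After division by $n$, this is $o_P(a_n)$ as well.

\subsection{Proof of Lemma \ref{upper}}

Let $\bar R=\diag R$, and define
\[
V=R\bar R^{-1/2},\qquad U^a=D^aV=L^a\bar R^{-1/2}+E^aV .
\]
We first show that there are exponents with $1/s_1+1/s_2=1/s$ such that
\begin{equation}\label{UV}
[W^a]_s\lesssim h^{-1},\qquad [U^a]_{s_1}[V]_{s_2}\lesssim h^{-1}.
\end{equation}
Proposition \ref{separation} gives $R\preceq C\bar R$. Hence $V$ is the product of $R^{1/2}$ and a matrix of bounded norm. Put $\kappa_*=nh^{d+1}=n^{-1/d}(nh^d)^{1+1/d}$. By (\ref{nn}), for $p\ge1$,
\[
[\diag(r_j)]_p\lesssim(nh^d)^{1/p}n^{-1/d}\le\kappa_* .
\]
Also $R_{jj}^{-1/2}\le\sqrt{2\kappa_*}+\sqrt{2r_j}$. So Lemma \ref{decomp} and H\"older's inequality give $[L^a\bar R^{-1/2}]_p\lesssim\sqrt{\kappa_*}/h$ for $2\le p<\infty$.

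For a large ridge, $\|R\|\le1/\kappa_*$ and $nh^d=\kappa_*/h$. Therefore $[W^a]_s\lesssim1/h$, $[V]_\infty\lesssim\kappa_*^{-1/2}$ and $[U^a]_s\lesssim\sqrt{\kappa_*}/h$. This is (\ref{UV}) with $(s_1,s_2)=(s,\infty)$.

For a small ridge, $\kappa_*=h$ and $[E^a]_p\lesssim1$ for $2\le p<\infty$. By (\ref{Rbound}), $[R]_{s'}\lesssim1/h$ and $[V]_{2s'}\lesssim h^{-1/2}$ whenever $s\le s'<d$. H\"older's inequality with some $s'>s$ gives $[W^a]_s\lesssim1/h$ and $[U^a]_{2s}\lesssim h^{-1/2}$. This is (\ref{UV}) with $s_1=s_2=2s$.

The case $s=2$ of (\ref{UV}) gives $\bE\tr\hB\lesssim b_n$. Given $X$, the standard deviation of $N_{ab}$ is at most a constant times
\[
n^{-1}\|W^{a\top}W^b\|_2\le n^{-1}\|W^a\|_s\|W^b\|_s=O_P\big(n^{-1}h^{-2-2d/s}\big),
\]
where we used $s\le4$. This bounds $N-\sigma^2\hB$.

It remains to control the dependence of $Z=n\hB_{ab}$ on the inputs. Let $Z_i$ be the trace $\tr(W^{a\top}W^b)$ computed without $x_i$, with the same $\kappa$. Let $v_i$ and $u_i^a$ be the $i$th columns of $V$ and $U^a$. By block inversion, the matrix $R$ of the reduced sample, padded with zeros, is $R-v_iv_i^\top$. So the reduced matrix $W^a$ is obtained from $W^a-u_i^av_i^\top$ by deleting column $i$, which is zero, and row $i$. The squared norm of that row is at most $2(W^aW^{a\top})_{ii}+2|u_i^a|^2|v_i|^2$. Expanding the trace, we get
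\[
|Z-Z_i|\lesssim\sum_{a',b'=1}^d\big|(U^{a'\top}W^{b'}V)_{ii}\big|
+\sum_{a'=1}^d\Big((U^{a'\top}U^{a'})_{ii}(V^\top V)_{ii}+(W^{a'}W^{a'\top})_{ii}\Big).
\]
Regard each term as a diagonal matrix indexed by $i$, and let $q=s/2\in[1,2]$. By (\ref{UV}) and H\"older's inequality, each of these matrices has $[\,\cdot\,]_q$ norm $O(h^{-2})$. Hence $\sum_i\bE|Z-Z_i|^q\lesssim h^{-d-2q}$. Proposition \ref{tools}(2) gives $(\bE|Z-\bE Z|^q)^{1/q}\lesssim h^{-2-2d/s}$, which proves the lemma.

\subsection{Proof of Lemma \ref{lower}}

For $e\in\bR^d$, write $W^e=\sum_ae_aW^a$, and define $D^e$ in the same way. Let $Q=(W^{u\top}W^w+W^{w\top}W^u)/2$. Then $u^\top Nw=\xi^\top Q\xi/n$ has conditional variance $2\sigma^4\|Q\|_2^2/n^2$. By Proposition \ref{tools}(3), it suffices to prove
\begin{equation}\label{goal}
\frac{h^{-2-d}}{\min_{|e|=1}\|W^e\|_2^2}=O_P(1),\qquad \frac{h^{-2-d/2}}{\|Q\|_2}=O_P(1).
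\end{equation}

We first increase the ridge until a law of large numbers is available. \citet{li} and \citet{yang} use this device for the variance of kernel interpolation, and it also applies to $\|Q\|_2$. Passing from $\kappa$ to $\kappa'\ge\kappa$ replaces $W^e$ by $W^eJ$ and $Q$ by $JQJ$, where $J=(K+\kappa)(K+\kappa')^{-1}$ is a contraction. So neither denominator in (\ref{goal}) increases. Take $\kappa'=n(\theta_nh)^{d+1}$, where $\theta_n\to\infty$ and $\theta_nh\to0$. If (\ref{goal}) holds for this ridge, then the original ratios are $O_P(\theta_n^{d+2})$. Since $\theta_n$ may grow arbitrarily slowly, they are $O_P(1)$. We may therefore assume that $nh^d\to\infty$.

We construct localized test vectors. Let $v=(u+w)/\sqrt2$ and $\psi=\partial_v^{d+2}\psi_0$, where $\psi_0\ne0$ is smooth, radial and supported in the unit ball $B_1$. Then $\psi$ is orthogonal to polynomials of degree at most $d+1$. By Taylor's theorem, the vector field $\Theta=-(x/|x|)*\psi$ satisfies $|\Theta|\lesssim\phi$. Its Fourier transform is a nonzero multiple of $\omega|\omega|^{-d-1}(v\cdot\omega)^{d+2}\widehat\psi_0(\omega)$. Plancherel's theorem in polar coordinates gives
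\[
\Sigma:=\int\Theta\Theta^\top dt=c'\int_{|\omega|=1}\omega\omega^\top(v\cdot\omega)^{2d+4}\,d\omega=c_1\big(I+2(d+2)vv^\top\big),\qquad c_1>0 .
\]
In particular, $\Sigma\succeq c_1I$ and $u^\top\Sigma w\ge c_1$.

Let $z$ range over the points of $h\mathbb Z^d$ in a fixed closed ball in the interior of $\Omega$. There are $\asymp h^{-d}$ of them. Put
\[
t_j=\frac{x_j-z}{h},\qquad \mu_z=\frac1{nh^d\nu(z)}\sum_{j=1}^n\delta_{t_j}.
\]
All the limits below are uniform in $z$. For bounded integrable $F$, the variable $\int F\,d\mu_z$ has variance $O(1/(nh^d))$, and its mean tends to $\int F\,dt$ by continuity of $\nu$. Let $\pi_z$ be the least squares polynomial fit to $\psi$, of degree at most $d+1$, in $L^2(B_1,\mu_z)$. The normal equations show that its coefficients tend to zero in probability. Define
\[
\alpha^z_j=\frac{(\psi-\pi_z)(t_j)\,1\{|t_j|\le1\}}{nh^d\nu(z)},\qquad Y^z=(K+\kappa)\alpha^z .
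\]
Then $\sum_j\alpha_j^z\pi(x_j)=0$ for every polynomial $\pi$ of degree at most $d+1$.

With high probability, $|\pi_z|\le1$ on $B_1$ and $\int\phi\,d\mu_z\le2\int\phi\,dt$. On this event, $\sum_j|\alpha^z_j|\lesssim1$ and
\begin{equation}\label{localized}
|Y^z_j|\lesssim h\,\phi(t_j),\qquad |(D^a\alpha^z)_j|\lesssim\phi(t_j).
\end{equation}
For $|t_j|\ge2$, this follows from (\ref{kderiv}) and the vanishing moments. For $|t_j|<2$, it follows from the Lipschitz property of $k$, the identity $\sum_l\alpha_l^z=0$, and $\kappa\le nh^{d+1}$.

Next,
\[
(D^a\alpha^z)_j=\int_{B_1}\partial_ak\big(h(t_j-t)\big)(\psi-\pi_z)(t)\,d\mu_z(t),\qquad \nabla k(ht)=-e^{-h|t|}\frac{t}{|t|}.
\]
The contribution of $\pi_z$ is $o_P(1)$, uniformly in $j$. Given $x_j$, the contribution of $\psi$ has mean $\Theta_a(t_j)+o(1)$ and variance $O(1/(nh^d))$, uniformly for $|t_j|\le T$ with $T$ fixed. So its squared error, summed over these $j$ and divided by $nh^d$, has expectation $o(1)$. The indices with $|t_j|>T$ are controlled by (\ref{localized}). Letting $n\to\infty$ and then $T\to\infty$, we obtain
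\[
\frac{\langle D^a\alpha^z,D^b\alpha^z\rangle}{nh^d\nu(z)}\longrightarrow\Sigma_{ab}\quad\text{in probability}.
\]
Call $z$ regular if the event preceding (\ref{localized}) holds and the matrix on the left is within $c_1/2$ of $\Sigma$ in operator norm. By Markov's inequality, at least half of the points $z$ are regular with high probability.

Let $Y$ be the matrix whose columns are the vectors $Y^z$ for regular $z$. We have $\phi(t)\phi(t')\lesssim\phi(t-t')(\phi(t)+\phi(t'))$. Hence (\ref{localized}) gives
\[
|\langle Y^z,Y^{z'}\rangle|\lesssim nh^{d+2}\phi\big((z-z')/h\big).
\]
As $\phi$ is summable on $\mathbb Z^d$, it follows that $\|Y\|^2\lesssim nh^{d+2}$. On the other hand, $W^eY^z=D^e\alpha^z$. For regular $z$ and every unit vector $e$, we thus have $|W^eY^z|^2\gtrsim nh^d$ and $Y^{z\top}QY^z\gtrsim nh^d$. Summing over the columns in the first case and over the diagonal in the second, we get, with high probability,
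\[
\|W^e\|_2^2\ge\frac{\|W^eY\|_2^2}{\|Y\|^2}\gtrsim h^{-2-d},\qquad
\|Q\|_2\ge\frac{\|Y^\top QY\|_2}{\|Y\|^2}\gtrsim h^{-2-d/2}.
\]
This proves (\ref{goal}).

\subsection{Proof of Lemma \ref{metric}}

A dot denotes the derivative with respect to one coordinate of the symmetric matrix $M$. All constants are uniform over $\cM$. The Fourier transform of $k_M$ is
\[
c\,(\det M)^{-1/2}(1+\omega^\top M^{-1}\omega)^{-(d+1)/2}.
\]
Comparing it and its derivative with the transform of $k$ gives $cK\preceq K_M\preceq CK$ and $\pm\dot K_M\preceq CK$. Hence both $R_M$ and $R_M\dot K_MR_M$ have the form $R^{1/2}\Xi R^{1/2}$ with $\|\Xi\|\lesssim1$.

The matrix $L^a$ does not depend on the kernel, and (\ref{kderiv}) holds for $k_M$. So $W_M^a=L^a+E_M^aR_M$, where $E^a_M$ satisfies the bound in (\ref{entries}). Consequently (\ref{signalerror}) holds uniformly over $\cM$, which proves the first claim.

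For the second claim, we show that
\begin{equation}\label{Wdot}
\sup_{M\in\cM}\|\dot W_M^a\|_2=O_P\big(\Lambda_n\sqrt{nb_n}\big).
\end{equation}
The derivative $\dot W_M^a=\dot D_M^aR_M-D_M^aR_M\dot K_MR_M$ is a sum of two matrices of the form $\Gamma R^{1/2}\Xi R^{1/2}$. Here $\Gamma_{jl}=\Gamma(x_j-x_l)$ for a function with $\Gamma(0)=0$ and $|\partial^\gamma\Gamma(x)|\lesssim|x|^{-|\gamma|}$ for $x\ne0$.

A smooth dyadic partition of unity gives $\Gamma=\Gamma_0+\sum_\rho\Gamma_\rho$ on $\Omega-\Omega$, where $\rho=2^ih\lesssim1$, $i\ge1$. The function $\Gamma_0$ is bounded and supported in $B(0,2h)$, so its matrix is dominated entrywise by $Cnh^dA$. The function $\Gamma_\rho$ is smooth and supported in $B(0,2\rho)$, with $|\partial^\gamma\Gamma_\rho|\lesssim\rho^{-|\gamma|}$. Let $F=\sum_j\zeta_j\Gamma_\rho(x_j-\cdot)$, and suppose that at most $n_0$ of the summands are nonzero at any point. By (\ref{minnorm}) and Cauchy--Schwarz in the Fourier domain,
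\[
|R^{1/2}\Gamma_\rho^\top\zeta|^2\le\|F\|_\cH^2\lesssim\|F\|_{L^2}\|F\|_{H^{d+1}}\lesssim n_0\,\rho^{-1}|\zeta|^2 .
\]
If $\zeta$ is a coordinate vector, we can take $n_0=1$. In general, $n_0\lesssim n\rho^d\log n$ for all dyadic $\rho$ with high probability. This follows from the Chernoff bound for balls of radius $4\rho$ around the sample points. Therefore
\begin{equation}\label{dyadic}
\|\Gamma_\rho R^{1/2}\|_2^2\lesssim n/\rho,\qquad \|\Gamma_\rho R^{1/2}\|^2\lesssim n\rho^{d-1}\log n .
\end{equation}

For a large ridge, $\|\Gamma_0R^{1/2}\|_2\lesssim nh^d\|A\|_2/\sqrt\kappa=O_P(\sqrt{n/h})$. Summing the first bound in (\ref{dyadic}) gives $\|\Gamma R^{1/2}\|_2=O_P(\sqrt{n/h})$. Multiplication by $\|R^{1/2}\|\le\kappa^{-1/2}$ yields (\ref{Wdot}).

For a small ridge, let $p=2d/(d-1)$. Interpolation between the two bounds in (\ref{dyadic}) gives
\[
\|\Gamma_\rho R^{1/2}\|_p^2\lesssim(n/\rho)^{1-1/d}(n\rho^{d-1}\log n)^{1/d}=n(\log n)^{1/d}.
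\]
There are $O(\log n)$ values of $\rho$. By (\ref{Rbound}), $\|R^{1/2}\|_p=O_P(\sqrt n)$. Also $\|\Gamma_0\|\lesssim\|A\|=O_P(n^{\epsilon/2})$. Thus $\|\Gamma R^{1/2}\|_p=O_P(n^{1/2+\epsilon/2})$. Taking $s$ close to $d$ in (\ref{Rbound}) gives
\[
\|R^{1/2}\|_{2d}\le\|R^{1/2}\|_{2s}=O_P(n^{1/d+\epsilon/2}).
\]
Since $1/p+1/(2d)=1/2$ and $b_n=n^{2/d}$, H\"older's inequality yields (\ref{Wdot}).

Finally, $\cM$ is a convex body of dimension $d(d+1)/2$. With $p'=d(d+1)$, Morrey's inequality bounds the $C^{1/2}$ seminorm of $M\mapsto W_M^a\xi$ by a constant times the $L^{p'}(\cM)$ norm of its derivative. The constant does not depend on $n$, as one sees by applying the scalar inequality to inner products with unit vectors. Since $\xi$ is Gaussian, $\bE[|\dot W_M^a\xi|^{p'}|X]\lesssim\|\dot W_M^a\|_2^{p'}$. Integration over $\cM$, Markov's inequality and (\ref{Wdot}) complete the proof.

\appendix

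\section{Useful inequalities}

The first proposition is a pointwise form of the Fourier lower bound for kernel matrices \citep{schaback}. Individual separation distances are also used for the Laplace kernel by \citet{rakhlin}.

\begin{proposition}\label{separation}
For distinct points $x_1,\dots,x_n\in\Omega$ with $n\ge2$,
\[
K+\kappa\succeq c\,\diag(\kappa+r_j),\qquad 1/R_{jj}\le2(\kappa+r_j),
\]
where $c>0$ depends only on $d$ and the diameter of $\Omega$.
\end{proposition}

\begin{proof}
Let $\chi\ne0$ be smooth and supported in the unit ball. The rapid decay of $\widehat\chi$ gives $\int_0^1t^d|\widehat\chi(t\omega)|^2dt\lesssim(1+|\omega|^2)^{-(d+1)/2}$. By Plancherel's theorem,
\[
\alpha^\top K\alpha\gtrsim\int_0^1t^{-d}\Big\|\sum_j\alpha_j\chi\Big(\frac{\cdot-x_j}{t}\Big)\Big\|_{L^2}^2dt
\ge\|\chi\|_{L^2}^2\sum_j\alpha_j^2\min\{1,r_j/2\}.
\]
The last step holds because, for $t<r_j/2$, the support of the $j$th summand meets none of the others. This proves the first claim.

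For the second, $1/R_{jj}$ is the minimum of $\alpha^\top(K+\kappa)\alpha$ subject to $\alpha_j=1$. Put the coefficient $-1$ at a nearest neighbour of $x_j$, and zero at all the remaining points. The value is $2\kappa+2(1-e^{-r_j})\le2(\kappa+r_j)$.
\end{proof}

The following known results are quoted in the form in which we use them.

\begin{proposition}\label{tools}
\leavevmode
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item \textnormal{\citep{tropp}} Let $S$ be a sum of independent positive semi-definite $\ell\times\ell$ matrices of norm at most $b$, and let $\mu=\lambda_{\min}(\bE S)$. Then $\bP(\lambda_{\min}(S)\le\mu/2)\le\ell e^{-\mu/(8b)}$.
\item \textnormal{\citep{bahr}} For $1\le q\le2$, martingale differences satisfy $\bE|\sum_i\Delta_i|^q\le2\sum_i\bE|\Delta_i|^q$. Consequently, if $Z$ is an integrable function of independent variables and $Z_i$ does not depend on the $i$th variable, then $\bE|Z-\bE Z|^q\le8\sum_i\bE|Z-Z_i|^q$.
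\item \textnormal{\citep{carbery}} If $F\ne0$ is a polynomial of degree at most two in a standard Gaussian vector, then $\bP(|F|\le t(\bE F^2)^{1/2})\le C\sqrt t$ for all $t>0$, with an absolute constant $C$.
\item \textnormal{\citep{davis}} Let $G\succeq0$ have rank $m$, smallest positive eigenvalue $\lambda$ and range projection $\Pi$. If $\hP$ projects onto $m$ leading eigenvectors of a symmetric matrix $S$, then $\|\hP-\Pi\|\le2\|S-G\|/\lambda$.
\end{enumerate}
\end{proposition}

The consequence in (2) follows by applying the first inequality to the Doob martingale of $Z$. By Jensen's inequality, its $i$th difference has $L^q$ norm at most $2\|Z-Z_i\|_{L^q}$.

\end{document}
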